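\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\title{Multi-Class Classification:\\ Class Probabilities in Arbitrary Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $k$-class classification with the hinge or the logistic loss over an arbitrary bounded class of score functions. We average empirical risk minimizers and correct the result by one bias per class. The excess risk is then at most a constant times a Rademacher complexity in which a class of probability $p_y$ is counted only $O(np_y+\ln k)$ times. The probabilities need not be known. For the hinge loss this is the minimax rate over every compact convex parameter set, among linear classifiers with weights in the set and free biases. The lower bound assumes a symmetric instance set, score differences within the margin, $np_y\gtrsim\ln k$, and examples that may carry a shortlist of classes. For one-vs-all models with binary Rademacher rate $\eps(m)$ we obtain the rate $\sum_yp_y\eps(\lceil np_y\rceil)$ at every sample size. For each regular curve $\eps$ there is a model on which no learner improves this rate when $\max_yp_y\le1/4$.
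\end{abstract}

\section{Introduction}

A classification problem with thousands of classes has few examples of most of them. Two things can keep its error small: the geometry of the parameter set and the distribution $p$ of the classes. This paper determines how the two combine.

Reshetova \cite{resh} treated them separately, using stochastic mirror descent for the multi-class hinge loss \cite{cs}. Her rates are $\sqrt{k/n}$ when each class vector $w_y$ is bounded and $\sqrt{\ln k/n}$ when $\sum_y\|w_y\|_2$ is bounded. She also gave the rate $\sum_y\sqrt{p_y/n}$. For that rate $p$ must be approximately known and the score of class $y$ is multiplied by $p_y^{1/4}$, which changes the risk being minimized.

The difficulty is that a subgradient of the loss involves two classes, the true one and its strongest \emph{rival}. The true class has law $p$, but a rare class can be the rival on every example. The bounds based on vector contraction and covering numbers \cite{maurer,lei,fr} cover all possible rivals and do not improve with $p$. For instance, on the $\ell_{2,q}$ ball they give $k^{\max\{0,1/2-1/q\}}/\sqrt n$ up to logarithms \cite{lei}. Adaptive step sizes \cite{adagrad} pay for every appearance of a class as a rival. The optimality theory of mirror descent \cite{sst,ld} puts no constraint on the labels. Bounds for imbalanced data \cite{ldam,cmmz} use class-dependent margins and so concern a different objective.

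We show that one bias per class removes the difficulty, whatever the geometry.
\begin{itemize}
\item For any bounded class of scores, the excess risk is at most a constant times a Rademacher complexity of pairwise score differences. The rivals in it are fixed before the random signs are drawn, and each class is a rival at most as often as it is a label, plus $O(\ln k)$ (Theorem~\ref{th:main}). This is new even for balanced classes. For $n\gtrsim k\ln k$ it gives $\sqrt{\ln k/(kn)}$ on the $\ell_{2,1}$ ball, a factor $\sqrt k$ below the rate of \cite{resh}.
\item For one-vs-all models we obtain a direct-sum law: class $y$ costs as much as a binary problem with $\lceil np_y\rceil$ examples, weighted by $p_y$. There is no logarithmic factor and no condition on $n$ or $k$ (Theorem~\ref{th:sum}).
\item For the hinge loss, the first bound is minimax optimal for every convex set of linear classifiers, under the conditions listed in the abstract (Theorem~\ref{th:lower}). The second is the best possible bound in terms of the binary rate, for all learners and without shortlists, if that rate is regular and $\max_yp_y\le1/4$ (Theorem~\ref{th:all}).
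\end{itemize}

The estimator uses bagging \cite{breiman}. The leave-one-out change of a bagged estimator is a covariance with an inclusion indicator; this identity underlies the stability theorem of \cite{sbw}. Changing the biases after training is common practice for long-tailed data, where the aim is the balanced error \cite{menon}. Our biases serve the original risk. They are the dual variables of an assignment problem between examples and rivals, averaged over subsamples.

Section 2 introduces the model and the complexity. Section 3 contains the estimator and the main inequality. Section 4 treats large deviations and gives examples. Section 5 proves the direct-sum law, and Section 6 the lower bounds.

\section{Preliminaries}

Let $\cX$ be the instance set and $\cY=\{1,\dots,k\}$, $k\ge2$. An example is a triple $z=(x,J,y)$, where $J\subseteq\cY$ is a shortlist of candidate classes containing the label $y$. The usual problem, \emph{without shortlists}, is the case $J=\cY$, and all our upper bounds apply to it. Examples are i.i.d., and class $y$ has probability $p_y>0$.

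For a score vector $s\in\R^k$ the hinge and logistic losses are
\[
\ell(s,z)=\max_{y'\in J}\big([y'\ne y]+s_{y'}-s_y\big),\qquad
\ell(s,z)=\ln\sum_{y'\in J}e^{s_{y'}-s_y}.
\]
A margin parameter $\rho$ is handled by dividing the scores by $\rho$. The upper bounds use only one property of these losses. For all $s$ and $z$ there is a probability vector $\pi$ on $\cY$ such that
\begin{equation}\label{eq:loss}
\ell(s,z)-\ell(s',z)\le\la\pi-e_y,\,s-s'\ra\qquad\text{for all }s'\in\R^k,
\end{equation}
where $e_y$ is a basis vector. In particular $\ell$ is convex in $s$.

Let $\cF$ be any class of maps $f:\cX\to\R^k$ with $|f_y(x)-f_{y'}(x)|\le B$. Write $\ell(f,z)=\ell(f(x),z)$, $F(f)=\E\ell(f,z)$ and $F^*=\inf_{f\in\cF}F(f)$. We assume that empirical minima are attained. All minimizers are selected measurably, by rules that ignore the order of the sample. We identify a sample with its index set and write $N_y(S)$ for the number of labels $y$ in $S$.

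A \emph{design} $D$ is a finite sequence of triples $(x_j,y_j,y_j')$ with $y_j\ne y_j'$. With independent uniform signs $\sigma_j$, put
\[
\Rad(D)=\E\sup_{f\in\cF}\sum_j\sigma_j\big(f_{y_j}(x_j)-f_{y_j'}(x_j)\big),\qquad L=\lceil\ln(2k+1)\rceil .
\]
The empirical complexity of a sample $S$ is
\[
R(S)=\max\Big\{\Rad\big((x_i,y_i,y_i')_{i\in I}\big):\ I\subseteq S,\ \ \#\{i\in I:y_i'=y\}\le N_y(S)+L\ \text{ for all }y\Big\}.
\]
It does not decrease when examples are added. Its population counterpart is
\[
\fR_n=\frac1n\sup\big\{\Rad(D):\ \text{each class $y$ occurs in at most $c_y$ triples of }D\big\},
\]
where $c_y=\max\{\lceil np_y\rceil,L\}$. If $np_y\ge L$, then $c_y=\lceil np_y\rceil\le2np_y$.

We use standard inequalities from \cite{lt,blm}. One of them is the contraction principle: for a bounded set $K$, the quantity $\E\sup_{t\in K}\sum_j\sigma_j\alpha_jt_j$ is nondecreasing in each $|\alpha_j|$.

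\begin{lemma}\label{lem:split}
(i) If each class $y$ occurs in at most $tc_y$ triples of $D$, then $\Rad(D)\le(2t+1)n\fR_n$.

(ii) If $N_1,\dots,N_k$ are binomial variables with $\E N_y\le ac_y$, then $\E\max_yN_y/c_y\le1+2a$.
\end{lemma}
\begin{proof}
(i) Place the triples one by one into $\lfloor2t\rfloor+1$ groups, so that no group has more than $c_y$ triples containing $y$. Each of the two classes of the current triple has filled at most $t$ groups, so some group is available. Now use the subadditivity of $\Rad$.

(ii) Since $L\le c_y$ and $e^u-1\le2u$ on $[0,1]$, we have $\E e^{LN_y/c_y}\le e^{2aL}$. By Jensen's inequality $L\,\E\max_yN_y/c_y\le\ln k+2aL$.
\end{proof}

\section{Oracle inequalities}

For a sample $V$ let $A^V\in\cF$ minimize $\sum_{i\in V}\ell(f,z_i)$. Given a sample $T$, draw $V$ uniformly among its subsets. Set $\sigma_i=1$ for $i\in V$ and $\sigma_i=-1$ otherwise. For $i\in T$ and $y\in\cY$ define
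\begin{align*}
d_i^T(y)&=\E\big[A^V_{y_i}(x_i)-A^V_y(x_i)\,\big|\,i\in V\big]-\E\big[A^V_{y_i}(x_i)-A^V_y(x_i)\,\big|\,i\notin V\big]\\
&=2\,\E\big[\sigma_i\big(A^V_{y_i}(x_i)-A^V_y(x_i)\big)\big].
\end{align*}
This is the margin over class $y$ that example $i$ gains by being used in training. Let $(a^T,\lambda^T)$ solve the linear program
\begin{equation}\label{eq:lp}
\min_{a\ge0,\ \lambda\ge0}\ \sum_{i\in T}a_i+\sum_{y}\big(N_y(T)+L\big)\lambda_y
\quad\text{subject to}\quad a_i+\lambda_y\ge d_i^T(y)\ \text{ for all }i,y .
\end{equation}
Since $d_i^T(y)\le2B$, optimality gives $0\le\lambda_y^T\le2B$. The estimator for a sample $S$ is
\begin{equation}\label{eq:est}
\hat f^S=\E\big[A^V-2\lambda^T\big],
\end{equation}
where $T$ is a uniform subset of $S$ and $V$ is a uniform subset of $T$. It is an element of the convex hull of $\cF$ plus a bias vector. It uses neither $p$ nor any norm or step size.

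\begin{lemma}\label{lem:lp}
For $T\subseteq S$ the value of \eqref{eq:lp} is at most $2R(S)$.
\end{lemma}
\begin{proof}
The dual program maximizes $\sum_{i,y}t_{iy}d_i^T(y)$ over $t\ge0$ with $\sum_yt_{iy}\le1$ and $\sum_it_{iy}\le N_y(T)+L$. This is a bipartite assignment problem with integer capacities, so it has an integral solution. That solution assigns classes $y_i'$ to the examples of a set $I\subseteq T$. As $d_i^T(y_i)=0$, we may assume $y_i'\ne y_i$. The assignment does not depend on $V$, hence
\[
\sum_{i\in I}d_i^T(y_i')=2\,\E\sum_{i\in I}\sigma_i\big(A^V_{y_i}(x_i)-A^V_{y_i'}(x_i)\big)
\le2\Rad\big((x_i,y_i,y_i')_{i\in I}\big)\le2R(S).\qedhere
\]
\end{proof}

The vector $\lambda^T$ controls the examples in $T$, whereas a test example is never in $T$. The average over $T$ in \eqref{eq:est} transfers the control from the former to the latter, and the extra capacity $L$ pays for the transfer.

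\begin{theorem}\label{th:main}
For every loss satisfying \eqref{eq:loss} and every sample $S$,
\[
\sum_{i\in S}\ell(\hat f^{S\setminus i},z_i)\le\min_{f\in\cF}\sum_{i\in S}\ell(f,z_i)+46\,R(S).
\]
\end{theorem}
\begin{proof}
Expectations are over $V\subseteq T\subseteq S$ as in \eqref{eq:est}. Let $\xi_i=[i\in T]$ and
\[
s_i=\hat f^{S\setminus i}(x_i)=\E[A^V(x_i)-2\lambda^T\mid i\notin T],\qquad s_i^+=\E[A^V(x_i)\mid i\in V].
\]
Each index belongs to $V$ with probability $1/4$. By convexity and the definition of $A^V$, every $f\in\cF$ satisfies
\begin{equation}\label{eq:in}
\sum_i\ell(s_i^+,z_i)\le4\,\E\sum_{i\in V}\ell(A^V,z_i)\le4\,\E\sum_{i\in V}\ell(f,z_i)=\sum_i\ell(f,z_i).
\end{equation}

Let $\pi_i$ be given by \eqref{eq:loss} at $(s_i,z_i)$. It does not depend on $T$ or $V$. The law of $V$ given $i\notin T$ equals its law given $i\in T\setminus V$. Therefore, for every $y$,
\[
\big\la e_y-e_{y_i},\ \E[A^V(x_i)\mid i\notin T]-s_i^+\big\ra=\E[d_i^T(y)\mid i\in T].
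\]
Average this identity with the weights $\pi_i(y)$. Then \eqref{eq:loss} and the constraints of \eqref{eq:lp} give
\[
\ell(s_i,z_i)-\ell(s_i^+,z_i)\le\E\big[a_i^T+\la\pi_i,\lambda^T\ra\,\big|\,i\in T\big]-2\,\E\big[\la\pi_i,\lambda^T\ra-\lambda^T_{y_i}\,\big|\,i\notin T\big].
\]
Both conditioning events have probability $1/2$. Put
\[
Z_y=\sum_i\pi_i(y)(3\xi_i-2),\qquad Z_y'=\sum_{i:\,y_i=y}(1-3\xi_i)=N_y(S\setminus T)-2N_y(T).
\]
Summing over $i$ yields
\begin{equation}\label{eq:sum}
\sum_i\big(\ell(s_i,z_i)-\ell(s_i^+,z_i)\big)\le2\,\E\Big[\sum_{i\in T}a_i^T+\sum_y\lambda_y^T\big(Z_y+2Z_y'+4N_y(T)\big)\Big].
\end{equation}

Each of $Z_y,Z_y'$ is a sum of independent terms $u\zeta$, where $u\in[0,1]$ is fixed and $\zeta$ is uniform on $\{1,-2\}$. The function $u\mapsto\E e^{0.4u\zeta}$ is convex, equals $1$ at $0$, and equals $(e^{0.4}+e^{-0.8})/2<1$ at $1$. Hence $\E e^{0.4Z_y}\le1$ and $\E e^{0.4Z_y'}\le1$. For $Z=\max_y\max\{0,Z_y,Z_y'\}$ it follows that
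\[
\E Z\le2.5\ln(2k+1)\le2.5L.
\]
Moreover $Z_y+2Z_y'+4N_y(T)\le(4+3Z/L)(N_y(T)+L)$. Lemma~\ref{lem:lp} holds for every $T$, so the right side of \eqref{eq:sum} is at most
\[
2\,\E(4+3Z/L)\cdot2R(S)\le46R(S).
\]
Together with \eqref{eq:in} this proves the theorem.
\end{proof}

\begin{cor}\label{cor:exp}
For i.i.d. samples $S$ of size $n$ and $S'$ of size $n+1$,
\[
\E F(\hat f^S)-F^*\le\frac{46\,\E R(S')}{n+1}\le1058\,\fR_n .
\]
\end{cor}
\begin{proof}
For the first inequality apply Theorem~\ref{th:main} to $S'$ and take expectations. For the second let $\tau=\max_yN_y(S')/c_y$. In a design admitted by $R(S')$, class $y$ occurs at most $2N_y(S')+L\le(2\tau+1)c_y$ times. Lemma~\ref{lem:split} gives $R(S')\le(4\tau+3)n\fR_n$ and $\E\tau\le5$. Thus $\E R(S')\le23n\fR_n$.
\end{proof}

The averages can be replaced by sampling. Estimate the numbers $d_i^T(y)$ from $M$ draws of $V$. For each $i$ the largest error over $y$ has mean at most $\delta=O(B\sqrt{L/M})$. Solve \eqref{eq:lp} with the estimates, add these errors to the $a_i$, and take expectations. The result is feasible for \eqref{eq:lp} and has value at most $2R(S)+2|T|\delta$, and the proof of Theorem~\ref{th:main} uses only feasibility and the value. Replacing the mean in \eqref{eq:est} by $M$ independent draws adds $O(B\sqrt{L/M})$ to the expected risk, by \eqref{eq:loss}. So $O(M^2)$ empirical minimizations and $M$ linear programs attain Corollary~\ref{cor:exp} up to an additive $O(B\sqrt{L/M})$.

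\section{Probability inequalities}

Theorem~\ref{th:main} holds for every sample, so the forward and backward martingale argument of \cite{acsz} applies. It gives a bound in terms of the observed sample, with a deviation term free of $k$.

\begin{cor}
Let $S=(z_1,\dots,z_n)$ with $n=2m$, let $S_t=(z_1,\dots,z_t)$, and let $\bar f=\frac1m\sum_{t=m+1}^{n}\hat f^{S_{t-1}}$. For every fixed $f\in\cF$ and $\theta>0$,
\[
\P\Big\{F(\bar f)-F(f)>\frac{92R(S)}n+24B\sqrt{\theta/n}\Big\}\le2e^{-\theta}.
\]
In addition, $R(S)/n\le23\fR_n+B\sqrt{2\theta/n}$ with probability at least $1-e^{-\theta}$.
\end{cor}
\begin{proof}
Let $\Delta_t=\ell(\hat f^{S_{t-1}},z_t)-\ell(f,z_t)$. By \eqref{eq:loss} and $0\le\lambda_y^T\le2B$ we have $|\Delta_t|\le6B$. The mean of $\Delta_t$ given $S_{t-1}$ is $F(\hat f^{S_{t-1}})-F(f)$.

Let $\mathcal G_t$ be generated by the unordered sample $S_t$ and by $z_{t+1},\dots,z_n$. These $\sigma$-fields grow as $t$ decreases, and $\Delta_t$ is $\mathcal G_{t-1}$-measurable. Exchangeability and Theorem~\ref{th:main} give
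\[
\E[\Delta_t\mid\mathcal G_t]\le46R(S_t)/t\le92R(S)/n\qquad(m<t\le n).
\]
Apply the Azuma--Hoeffding inequality in each direction of time. Each of the two one-sided deviations is at most $6B\sqrt{2m\theta}$, except with probability $e^{-\theta}$. Divide by $m$ and use the convexity of $F$ to get the first claim.

A design admitted by $R(S)$ is admitted by $R(S\setminus i)$ after deleting triple $i$ and at most one triple with rival $y_i$. Hence $R(S\setminus i)\le R(S)\le R(S\setminus i)+2B$. The second claim follows from McDiarmid's inequality and $\E R(S)\le23n\fR_n$.
\end{proof}

\noindent{\bf Examples.} Let $f_y(x)=\la w_y,x\ra$ with $w\in\cW\subset\R^{d\times k}$, and assume $np_y\ge L$ for all $y$. For a design admitted by $\fR_n$ we have $\Rad(D)=\E\sup_w\sum_y\la w_y,\Gamma_y\ra$, where $\Gamma_y$ is a sum of at most $2np_y$ instances with independent signs.
\begin{enumerate}
\item Let $\|x\|_2\le X$ and $\cW_q=\{w:(\sum_y\|w_y\|_2^q)^{1/q}\le\Omega\}$, with $1/q+1/q^*=1$. The Khintchine--Kahane inequality gives $(\E\|\Gamma_y\|_2^t)^{1/t}\le X\sqrt{2tnp_y}$. Therefore
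\begin{equation}\label{eq:lq}
\fR_n\le\Omega X\sqrt{\frac{2t}n}\;\|\sqrt p\|_t\qquad\text{for every finite }t\in[1,q^*].
\end{equation}
For $q=\infty$ this is the rate $\Omega X\sum_y\sqrt{p_y/n}$, now for the original scores and unknown $p$. For balanced classes and fixed $q>1$ it is $\Omega Xk^{1/2-1/q}/\sqrt n$, which decreases with $k$ when $q<2$. For $q=1$ the choice $t=L$ gives
\[
\fR_n\le e\,\Omega X\sqrt{2L\max_yp_y/n}.
\]
\item Let $\|x\|_\infty\le X$ and $\sum_y\|w_y\|_1\le\Omega$, as in multi-class boosting. The sub-Gaussian maximal inequality gives
\[
\fR_n\le2\Omega X\sqrt{\ln(2dk)\max_yp_y/n}.
\]
For balanced classes this is a factor of order $\sqrt k$ below the usual bound for entropic mirror descent.
\end{enumerate}

\section{Class probability}

With a long tail, many classes have $np_y<L$, and some are never observed. For one-vs-all models we can charge each of them according to its probability. Let $\cF=\cH^k$, where $\cH$ is any uniformly bounded class of real functions. Its binary complexity and rate are
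\[
r(m)=\sup_{x_1,\dots,x_m}\E\sup_{h\in\cH}\sum_{i=1}^m\sigma_ih(x_i),\qquad\eps(m)=r(m)/m,\qquad r(0)=0.
\]
The function $r$ is nondecreasing. A sum of $m+1$ terms equals $1/m$ times the total of its $m$-term subsums, so $\eps$ is nonincreasing. Consequently
\begin{equation}\label{eq:r}
r(M)\le\max\{M,m\}\,\eps(m)\qquad(M\ge0,\ m\ge1).
\end{equation}
Here the biases can be written explicitly. With $V$ a uniform subset of $S$, let
\[
\tilde f^S_y=\E A_y^V-2\eps\big(N_y(S)+1\big).
\]

\begin{theorem}\label{th:sum}
Let $\cF=\cH^k$ and let the loss satisfy \eqref{eq:loss}. For every sample $S$,
\[
\sum_{i\in S}\ell(\tilde f^{S\setminus i},z_i)\le\min_{f\in\cF}\sum_{i\in S}\ell(f,z_i)+6\sum_yr\big(N_y(S)\big).
\]
For an i.i.d. sample of any size $n\ge1$,
\[
\E F(\tilde f^S)-F^*\le18\,\Phi_n(\eps),\qquad\text{where }\ \Phi_n(\eps)=\sum_yp_y\,\eps(\lceil np_y\rceil).
\]
\end{theorem}
\begin{proof}
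Write $N_y=N_y(S)$, $s_i=\tilde f^{S\setminus i}(x_i)$ and $s_i^+=\E[A^V(x_i)\mid i\in V]$. Inequality \eqref{eq:in} holds with $2$ in place of $4$. Take $\pi_i$ from \eqref{eq:loss} at $(s_i,z_i)$, and put
\[
\omega_{iy}=[y_i=y]-\pi_i(y),\qquad Q_y=\sum_{i:\,y_i\ne y}\pi_i(y),\qquad K_y=\E\sup_{h\in\cH}\sum_i\sigma_i\omega_{iy}h(x_i).
\]
We have $s_i^+-\E[A^V(x_i)\mid i\notin V]=2\,\E[\sigma_iA^V(x_i)]$. The amount subtracted in $s_i$ is $2\eps(N_y+1)$ for $y\ne y_i$ and $2\eps(N_y)$ for $y=y_i$. So \eqref{eq:loss} gives
\begin{equation}\label{eq:ds}
\sum_i\big(\ell(s_i,z_i)-\ell(s_i^+,z_i)\big)\le2\sum_y\big(K_y-Q_y\,\eps(N_y+1)+r(N_y)\big).
\end{equation}

The weights satisfy $|\omega_{iy}|\le1$ and $\sum_i|\omega_{iy}|\le N_y+Q_y$. If $N_y=0$, bounding term by term gives $K_y\le Q_y\eps(1)$. If $N_y\ge1$, the vector $(\omega_{iy})_i$ is a convex combination of $\{0,\pm1\}$-vectors with at most $\lceil N_y+Q_y\rceil$ nonzero entries. By convexity and \eqref{eq:r},
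\[
K_y\le r(\lceil N_y+Q_y\rceil)\le(2N_y+Q_y)\,\eps(N_y+1)\le2r(N_y)+Q_y\,\eps(N_y+1).
\]
In both cases the terms with $Q_y$ cancel in \eqref{eq:ds}, which proves the first claim.

Apply it to a sample of size $n+1$, and let $m=\lceil np_y\rceil$. If $m=1$, then $r(N_y)\le N_y\eps(1)$. Otherwise $m\le2np_y$ and $r(N_y)\le(N_y+m)\eps(m)$. In either case $\E r(N_y)\le3(n+1)p_y\eps(m)$, and the second claim follows.
\end{proof}

For example, let $\eps(m)=O(m^{-\alpha})$ with $0<\alpha\le1/2$, and let $p_y\asymp y^{-\kappa}$ with $\kappa>1$. Splitting the sum at $y=n^{1/\kappa}$ gives, uniformly in $k$,
\[
\Phi_n(\eps)=O\big(n^{-\min\{\alpha,\,1-1/\kappa\}}\big),
\]
with an extra factor $\ln n$ when the two exponents coincide. If $\kappa>1/(1-\alpha)$, any number of classes is learned at the binary rate.

\section{Lower bounds}

In this section $\ell$ is the hinge loss and $p_1\ge\dots\ge p_k$. We start with linear scores $\la w_y,x\ra$, where $w$ lies in a compact convex set $\cW$ and $\cX=-\cX$ is bounded. An \emph{affine learner} is any rule, possibly randomized and possibly knowing $p$, that returns scores $\la\hat w_y,x\ra+\hat b_y$ with $\hat w\in\cW$ and $\hat b\in\R^k$. Both of our estimators are affine learners. As before, $F^*$ is the least risk over $\cW$, without biases. Let $\cE_n$ be the minimax expected excess risk of affine learners, over all distributions with class probabilities $p$ and arbitrary shortlists.

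The next lemma limits what can be learned about a random linear objective. For Gaussian noise, the minimax regret of such a problem is governed by the Gaussian width \cite{yy}.

\begin{lemma}\label{lem:info}
Let $g_1,\dots,g_m$ be linear functions on $\cW$. Let $0<\mu_j\le1/n$, $\sum_j\mu_j\le1$ and $0<\beta<1$. Draw uniform signs $\sigma_1,\dots,\sigma_m$. Given them, draw $n$ independent pairs $(j_t,\eta_t)$, where $j_t=j$ with probability $\mu_j$ and $\eta_t$ is a sign with mean $\beta\sigma_{j_t}$. With the remaining probability a pair is blank, and blank pairs are omitted from sums. With fresh uniform signs $\sigma'_t$, put
\[
G=\E\sup_{w\in\cW}\sum_j\sigma_j\mu_jg_j(w),\qquad G'=\E\sup_{w\in\cW}\sum_t\sigma'_t\,\mu_{j_t}g_{j_t}(w).
\]
Then every $\hat w\in\cW$ computed from the pairs and from independent randomness satisfies
\[
\E\sum_j\sigma_j\mu_jg_j(\hat w)\le\beta^2G+2\beta G'.
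\]
\end{lemma}
\begin{proof}
Let $H_j=\sum_{t:\,j_t=j}\eta_t$. The posterior mean of $\sigma_j$ is $\tanh(H_j\artanh\beta)$. It is an odd function of the integer $H_j$, of absolute value at most $\beta|H_j|$. Given the indices $j_t$, the variables $H_j$ are independent and symmetric. By contraction, the left side is at most
\[
\beta\,\E\sup_w\sum_jH_j\mu_jg_j(w)=\beta\,\E\sup_w\sum_t\eta_t\mu_{j_t}g_{j_t}(w).
\]
Given $\sigma$, the last sum has i.i.d. terms and mean $\beta\sum_j(n\mu_j)\sigma_j\mu_jg_j(w)$. The expected supremum of this mean is at most $\beta G$, by contraction. That of the centered sum is at most $2G'$, by symmetrization.
\end{proof}

We shall pair class $2l-1$ with class $2l$ and write $m_l=\lceil np_{2l}\rceil$. Suppose that $\eps(m)$ is nonincreasing, $m\eps(m)$ is nondecreasing, and $p_1\le1/2$. Then
\begin{equation}\label{eq:pairs}
\Phi_n(\eps)\le6\sum_lp_{2l}\,\eps(m_l).
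\end{equation}
Indeed, $\phi(u)=u\,\eps(\lceil nu\rceil)$ satisfies $\phi(u)\le2\phi(u')$ for $u\le u'$. This is clear if $nu'\le1$, and otherwise it follows from $nu'\ge\lceil nu'\rceil/2$. Hence $\sum_{y\ge2}\phi(p_y)\le3\sum_l\phi(p_{2l})$. Also $\phi(p_1)\le\sum_{y\ge2}p_y\,\eps(\lceil np_1\rceil)\le\sum_{y\ge2}\phi(p_y)$.

\begin{theorem}\label{th:lower}
Assume $|\la w_y-w_{y'},x\ra|\le1$ for all $w\in\cW$, $x\in\cX$ and $y,y'\in\cY$.

(a) For every $\cW$, if $np_y\ge L$ for all $y$, then $\fR_n/60\le\cE_n\le1058\,\fR_n$.

(b) Let $\cW=\cV^k$ and $p_1\le1/2$, and let $\eps$ be the binary rate of $\{\la v,\cdot\ra:v\in\cV\}$. Then $\Phi_n(\eps)/60\le\cE_n\le18\,\Phi_n(\eps)$ for every $n$.
\end{theorem}
\begin{proof}
The upper bounds are Corollary~\ref{cor:exp} and Theorem~\ref{th:sum}. For the lower bounds take a design with masses $\mu_j\le1/n$, such that the triples containing class $y$ have total mass at most $2p_y$. Let $g_j(w)=\la w_{y_j}-w_{y_j'},x_j\ra$. Turn a pair $(j,\eta)$ of Lemma~\ref{lem:info} into one of the two examples
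\begin{equation}\label{eq:two}
\big(\eta x_j,\{y_j,y_j'\},y_j\big),\qquad\big(-\eta x_j,\{y_j,y_j'\},y_j'\big),
\end{equation}
each with probability $1/2$. This gives class $y$ probability at most $p_y$. A blank pair becomes an example with a one-element shortlist, whose label is drawn so that the class probabilities are exactly $p$. Such examples have zero loss.

The losses of $(w,b)$ on the examples \eqref{eq:two} are at least $1-\eta g_j(w)\mp(b_{y_j}-b_{y_j'})$. Their average is at least $1-\eta g_j(w)$, with equality for $b=0$. Hence the excess risk of $(\hat w,\hat b)$ is at least
\[
\beta\Big(\sup_{w\in\cW}\sum_j\sigma_j\mu_jg_j(w)-\sum_j\sigma_j\mu_jg_j(\hat w)\Big).
\]
Averaging over $\sigma$ and using Lemma~\ref{lem:info}, we get
\begin{equation}\label{eq:low}
\cE_n\ge\beta\big((1-\beta^2)G-2\beta G'\big).
\end{equation}

(a) Take a design admitted by $\fR_n$ and $\mu_j=1/n$. The mass condition holds because $c_y\le2np_y$. The design can be chosen with $G$ arbitrarily close to $\fR_n$. The number of sampled triples containing $y$ is binomial with mean at most $c_y$, so Lemma~\ref{lem:split} gives $G'\le7\fR_n$. Take $\beta=1/28$ in \eqref{eq:low}.

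(b) For each $l$ take $m_l$ triples $(x_j,2l-1,2l)$ of mass $p_{2l}/m_l$, with instances that nearly attain $r(m_l)$. Let $\Sigma=\sum_lp_{2l}\eps(m_l)$. The suprema split over the classes, so $G$ is arbitrarily close to $2\Sigma$. The number $N$ of sampled triples from pair $l$ has mean at most $m_l$, and \eqref{eq:r} gives $\E r(N)\le2r(m_l)$. Thus $G'\le4\Sigma$. With $\beta=1/8$ we obtain $\cE_n\ge\Sigma/10$, and \eqref{eq:pairs} completes the proof.
\end{proof}

The biases cannot be dropped. Against a learner with $\hat b=0$ we can use only the first example in \eqref{eq:two}. Then \eqref{eq:low} still holds, and rivals use up no probability. Take $\cW_1$ with $\Omega\le1$ and $X=1$, balanced classes, $n\ge kL$ and a unit vector $x$. For each $y\ge2$ take $\lceil n/k\rceil$ triples $(x,y,1)$ of equal mass, with total mass $1/k$. Then $G\ge\Omega/(4\sqrt n)$, and $G'\le\Omega\sqrt{2/n}$ because $\cW_1\subseteq\cW_2$. So, when shortlists are allowed, every algorithm that returns a point of $\cW_1$ has worst-case error at least of order $\Omega/\sqrt n$. This includes mirror descent with any mirror map. Our estimator has error $O(\Omega\sqrt{\ln k/(kn)})$.

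For the sets $\cW_q$ in high dimension, shortlists are not needed. We use the following fact about the hinge loss with $J=\cY$.
\begin{equation}\label{eq:half}
\text{If no label has probability above $1/2$, every score vector has mean loss at least $1$.}
\end{equation}
Indeed, let $u\ge0$ be the gap between the two largest scores. The loss is at least $1-u$ for the top class and at least $1+u$ for every other class.

\begin{cor}
Let $\cW=\cW_q$ with $1<q\le\infty$, and let $\cX$ be the Euclidean unit ball in dimension $d\ge n$. Assume $p_1\le\min\{1/4,2p_2\}$ and $np_k\ge\max\{L,\Omega^2\}$. Without shortlists, the minimax excess risk of affine learners equals $U=\Omega\|\sqrt p\|_{q^*}/\sqrt n$, up to factors depending only on $q$.
\end{cor}
\begin{proof}
The upper bound follows from Corollary~\ref{cor:exp} and \eqref{eq:lq}. For each $l$ take a vector $u_l$ and $m_l$ vectors $x_j$, all mutually orthogonal and of norm $1/\sqrt2$. This needs at most $n/2+k\le n$ dimensions. Use the triples $(x_j,2l-1,2l)$ with masses $p_{2l}/m_l$. A pair $(j,\eta)$ becomes the instance $u_l+\eta x_j$ with label $2l-1$, or $u_l-\eta x_j$ with label $2l$, with equal probabilities. The remaining mass is at least $1/2$. Put it at $x=0$, with labels that complete $p$; there \eqref{eq:half} applies. The contributions of $u_l$ and $b$ cancel between the two examples, so
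\[
F(w,b)\ge1-\beta\sum_j\sigma_j\mu_jg_j(w).
\]

Let $a_l\ge0$ with $\|a\|_q=\Omega/2$. Define $w\in\cW_q$ by
\[
w_{2l-1},\,w_{2l}=a_l\Big(u_l\pm m_l^{-1/2}\sum_{j\text{ in pair }l}\sigma_jx_j\Big),
\]
and $w_k=0$ if $k$ is odd. On the instances of pair $l$ its two scores are nonnegative and all others vanish. Also $\sigma_jg_j(w)=a_l/\sqrt{m_l}\le1$. Hence $F(w,0)=1-\beta\sum_lp_{2l}a_l/\sqrt{m_l}$. For the best $a$,
\[
\sum_l\frac{p_{2l}a_l}{\sqrt{m_l}}\ge\frac{\Omega}{2\sqrt{2n}}\big\|(\sqrt{p_{2l}})_l\big\|_{q^*}\ge\frac U{10},
\]
because $\|\sqrt p\|_{q^*}\le(2+\sqrt2)\|(\sqrt{p_{2l}})_l\|_{q^*}$. Contraction and Lemma~\ref{lem:split} give $G\le\fR_n$ and $G'\le7\fR_n$, and \eqref{eq:lq} gives $\fR_n\le\sqrt{2q^*}\,U$. By Lemma~\ref{lem:info} the average excess risk is at least $\beta U(1/10-15\beta\sqrt{2q^*})$. Take $\beta=1/(300\sqrt{2q^*})$.
\end{proof}

Finally, the direct-sum law cannot be improved by learners of any form, even without shortlists. Call a curve $\gamma$ \emph{regular} if $\gamma(1)=1$, $\gamma(m)$ is nonincreasing and $\sqrt m\,\gamma(m)$ is nondecreasing. The powers $m^{-\alpha}$ with $0<\alpha\le1/2$ are regular.

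\begin{theorem}\label{th:all}
For every regular $\gamma$ there is a class $\cH$ with binary rate $\eps\le3\gamma$ and the following property. For all $k$, $n$ and $p$ with $p_1\le1/4$, the minimax excess hinge risk relative to $\cH^k$, over all learners and without shortlists, lies between $\Phi_n(\gamma)/24$ and $54\,\Phi_n(\gamma)$.
\end{theorem}
\begin{proof}
The instance set consists of a point $*$ and, for every $\nu\ge1$, countably many disjoint blocks $\mathbb F_2\times\mathbb F_2^\nu$. The class $\cH$ contains the zero function. For each block, each $v\in\mathbb F_2^\nu$ and each $a\in\mathbb F_2$, it also contains the function equal to $\gamma(\nu)[x_0+v\cdot x=a]$ at the points $(x_0,x)$ of that block and to zero elsewhere.

Fix $m$ instances. For a block $b$ containing $n_b\ge1$ of them, let $Y_b$ be the maximum of $\sum_i\sigma_ih(x_i)$ over the functions of this block. If $\nu\ge m$, then $\E Y_b\le m\gamma(m)$. If $\nu<m$, the maximal inequality for $2^{\nu+1}$ functions gives $\E Y_b\le2\gamma(\nu)\sqrt{\nu m}\le2m\gamma(m)$. The Efron--Stein inequality gives $\operatorname{Var}Y_b\le n_b$. Therefore
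\[
\E\max\{0,\max_bY_b\}\le2m\gamma(m)+\Big(\sum_b\operatorname{Var}Y_b\Big)^{1/2}\le3m\gamma(m).
\]
So $\eps\le3\gamma$, and Theorem~\ref{th:sum} gives the upper bound.

For the lower bound give pair $l$ its own block with $\nu=4m_l$. Spread mass $p_{2l}$ uniformly on the block, and draw $v$ uniformly, independently for each pair. The label is $2l-1$ or $2l$ according to the value of $x_0+v\cdot x$, so each of the two classes receives mass $p_{2l}/2$. Put the remaining mass at $*$, with labels that complete $p$. By \eqref{eq:half} every learner has mean loss at least $1$ at $*$. Some element of $\cH^k$ has loss $1$ at $*$ and loss $1-\gamma(4m_l)$ on the block of pair $l$, for all $l$.

Suppose that $N$ training examples fall in this block. A fresh $x$ lies outside the span of their $x$-parts with probability at least $1-2^{N-\nu}$. In that case its label is conditionally uniform on the pair, and the mean loss of the learner is at least $1$. Regularity gives $\gamma(4m_l)\ge\gamma(m_l)/2\ge1/(2\sqrt{m_l})$, so
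\[
\E2^{N-\nu}\le(e/16)^{m_l}\le\frac1{4\sqrt{m_l}}\le\frac{\gamma(4m_l)}2 .
\]
Pair $l$ therefore contributes at least $p_{2l}\gamma(4m_l)/2\ge p_{2l}\gamma(m_l)/4$ to the average excess risk. Sum over $l$ and apply \eqref{eq:pairs} to $\gamma$.
\end{proof}

\end{document}
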